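# A Discounted Shattering Dimension for Value Iteration with Compact Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the optimal cost-to-go function lies near a known class, and that value iteration may use any architecture and any training rule. We ask how large the architecture must be. For classes of bounded span that are closed under adding constants, the answer is an extension of the fat-shattering dimension that depends on the discount factor. The upper bound concerns storage, not running time. The lower bound covers deterministic rules that see the problem only through backed-up values and have a rest point for every fixed target. For maximum norm contractions, the bounds match up to logarithmic factors, a constant factor in the accuracy, and an arbitrarily small change in the discount factor. For Markov decision problems with one additional state of unconstrained value, they match up to a further factor of two in the horizon.

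As a consequence, affine functions of $K$ binary variables need only $K+1$ parameters at discount factors below $1/2$, but an exponentially large architecture above $1/2$. For a class of small neural networks, we prove an exponential lower bound that also allows randomization, unlimited memory, and lookahead up to the half-life of the discounting, provided that backups carry an exponentially small adversarial error.

**Keywords:** Compact representation, dynamic programming, fat-shattering dimension, function approximation, lookahead, value iteration.

## 1. Introduction

Large stochastic control problems are commonly approached by replacing the cost-to-go vector with a parametric approximation. One applies the dynamic programming operator to the current approximation, adjusts the parameters toward the result, and repeats. It is natural to hope that an architecture rich enough to represent the optimal cost-to-go vector is also rich enough to compute it in this way.

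Tsitsiklis and Van Roy (1996) showed that least-squares training can diverge even when the representation is exact. They obtained convergence and error bounds for look-up tables and for linear architectures that extrapolate very little. Gordon (1995) independently obtained related results for averagers. The former paper closes by asking for sound algorithms for richer architectures, and names polynomials and neural networks.

A counter-example for one architecture and one training rule does not settle this question. We might change the loss function, add a regularizer, or use an architecture much larger than the function we seek. Sufficient conditions do not settle it either. What is missing is an analogue of the Vapnik–Chervonenkis theory: a quantity, defined from the class of possible cost-to-go functions, that says how large the best architecture must be.

This paper supplies such a quantity for methods that learn from backed-up values. We call it the *discounted shattering dimension*. At discount factor zero it is the fat-shattering dimension of supervised learning. We show that this dimension, times logarithmic factors, is enough storage for value iteration with an error bound of the type proved by Tsitsiklis and Van Roy. We also show that an architecture smaller than the dimension has a spurious fixed point on some contraction, under every deterministic training rule that can come to rest on a fixed target. With one extra state and a factor of two in the horizon, the contraction can be taken to come from a Markov chain.

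The dimension can be far larger than the number of parameters in the class. Suppose that $V^*$ is known to be affine in $K$ binary state variables and that the discount factor is $0.99$. Then every sound method of this kind needs an architecture of size at least $n^{0.91}/2$, where $n=2^K$ is the size of the full look-up table.

Sections 2 and 3 describe the problems and the methods, and Section 4 introduces the dimension. Section 5 states the two main theorems and discusses related work. Sections 6 and 7 treat affine functions and trigonometric polynomials. Section 8 considers algorithms with memory and lookahead. The longer proofs are in the appendices.

## 2. Markov Decision Problems

The state space is $S=\{1,\ldots,n\}$ and the discount factor is $\beta\in(0,1)$. An action $u$ in the finite set $U(i)$ costs $c_{iu}$ and leads from state $i$ to state $j$ with probability $p_{ij}(u)$. The dynamic programming operator is
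$$T_i(V)=\min_{u\in U(i)}\Big(c_{iu}+\beta\sum_j p_{ij}(u)V_j\Big).$$
Its fixed point $V^*$ is the optimal cost-to-go vector. A policy is *greedy* for $V$ if it attains these minima. The *loss* of a policy $\pi$ is $\|V^\pi-V^*\|$, where $V^\pi$ is its cost-to-go vector. Throughout, $\|\cdot\|$ is the maximum norm. A policy that is greedy for $V$ has loss at most $2\beta\|V-V^*\|/(1-\beta)$. A *Markov chain* is a problem with one action per state.

The operator $T$ is a *$\beta$-contraction*, meaning that $\|T(V)-T(V')\|\le\beta\|V-V'\|$. Following Appendix A of Tsitsiklis and Van Roy (1996), we also consider general $\beta$-contractions, which include the operators of discounted zero-sum games. We again write $V^*$ for the fixed point.

We write $\mathbf 1$ for the vector of ones and $\operatorname{sp}(V)=\max_iV_i-\min_iV_i$ for the span.

## 3. Compact Representations and Training Rules

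Prior knowledge about $V^*$ is described by a class $\mathcal F\subset\mathbb R^n$, which need not be linear or convex. We fix the scale and leave the constant term free.

**Assumption 1.** *The class $\mathcal F$ is nonempty. If $f\in\mathcal F$, then $\operatorname{sp}(f)\le2$ and $f+a\mathbf 1\in\mathcal F$ for all $a\in\mathbb R$.*

A *method* consists of a parameter set $\mathcal W$, an architecture $\tilde V:\mathcal W\to\mathbb R^n$, and a training rule $\Psi:\mathcal W\times\mathbb R^n\to\mathcal W$. It generates the sequence
$$W(t+1)=\Psi\big(W(t),\,T(\tilde V(W(t)))\big). \tag{1}$$
The method may depend on $\mathcal F$, on $\beta$, and on the desired accuracy, but not on $T$. The range of $\tilde V$ need not lie in $\mathcal F$. The rule may inspect the backed-up value of every state and perform any computation.

**Assumption 2.** *Every target $Y\in\mathbb R^n$ has a rest point, that is, some $W\in\mathcal W$ with $\Psi(W,Y)=W$.*

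This holds in each of the following cases.

- The new parameters depend only on the target. This covers fitted value iteration with any fitting procedure, and the multi-representation contractions of Tsitsiklis and Van Roy.
- The rule takes gradient steps on a differentiable fitting loss that attains its minimum. Momentum variables and target networks can be included in $W$.
- For each $Y$, the map $\Psi(\cdot,Y)$ is continuous and sends some nonempty compact convex subset of a Euclidean space into itself. Brouwer's theorem then applies.

Since one real number can encode a whole table, we measure an architecture by its capacity. A *test* is an inequality of the form $V_i>\theta$ or $V_i-V_j>\theta$. The *size* of a method is the largest $d$ for which some $d$ tests take all $2^d$ combinations of outcomes on the range of $\tilde V$.

Lower bounds on size give lower bounds on the usual parameter counts. A linear architecture with $K$ parameters has size at most $K$. A ReLU network with $w$ weights and depth $\ell$, on any fixed features, has size $O(w\ell\log w)$. This follows by applying the Vapnik–Chervonenkis bound of that order (Bartlett et al., 2019) to two copies of the network. An architecture with $m$ bits and one real additive offset has size at most $2m+2$, because $d$ tests have at most $(d+1)2^m$ combinations of outcomes.

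## 4. The Discounted Shattering Dimension

**Definition.** Let $\gamma\in[0,1)$ and $\delta>0$. A class $\mathcal F$ *$(\gamma,\delta)$-shatters* the states $i_1,\ldots,i_d$ if there are levels $\theta_1,\ldots,\theta_d$ with the following property. For every $\sigma\in\{-1,1\}^d$, there are witnesses $f^1,\ldots,f^d\in\mathcal F$ and margins $h_1,\ldots,h_d\ge\delta$ such that
$$\sigma_k(f^k_{i_k}-\theta_k)\ge h_k,\qquad \|f^k-f^l\|\le\gamma(h_k+h_l),\qquad\forall k,l. \tag{2}$$
The *discounted shattering dimension* $D_\gamma(\mathcal F,\delta)$ is the largest such $d$.

Shattered states are necessarily distinct, so $D_\gamma\le n$. When $\gamma=0$, the witnesses coincide, and we recover the fat-shattering dimension of Kearns and Schapire (1994). When $\gamma>0$, each sign may have its own witness, provided that the witnesses are close relative to their margins.

The second condition in (2) says that the witnesses all lie near a common target. Indeed, the componentwise maximum
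$$Y^\sigma=\max_k\,(f^k-\gamma h_k\mathbf 1)\quad\text{satisfies}\quad\|Y^\sigma-f^k\|\le\gamma h_k,\qquad\forall k, \tag{3}$$
because $f^l-\gamma h_l\mathbf 1\le f^k+\gamma h_k\mathbf 1$ for all $k$ and $l$. A rule that is shown $Y^\sigma$ cannot tell which witness is $V^*$. It must therefore reproduce all $d$ signs at once, even if no member of $\mathcal F$ does.

Here are three situations in which discounting adds little.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $\gamma<1/2$, then $D_\gamma(\mathcal F,\delta)\le D_0(\mathcal F,(1-2\gamma)\delta)$.*

*(b) If $\mathcal F$ is closed under componentwise maxima, then $D_\gamma(\mathcal F,\delta)\le D_0(\mathcal F,(1-\gamma)\delta)$.*

*(c) Suppose that $R\subset S$ and that $\|f\|\le\Lambda\max_{i\in R}|f_i|$ on the linear span of $\mathcal F$. If $\gamma\Lambda<1$, then $D_\gamma(\mathcal F,\delta)\le|R|$.*

**Proof.** (a) The witness with the smallest margin is within $2\gamma h_k$ of each $f^k$. It therefore realizes all of $\sigma$ with margin $(1-2\gamma)\delta$.

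(b) The vector $Y^\sigma$ belongs to $\mathcal F$ and realizes $\sigma$ with margin $(1-\gamma)\delta$.

(c) By the Hahn–Banach theorem, there are vectors $a_i\in\mathbb R^R$ with $\|a_i\|_1\le\Lambda$ and $f_i=a_i\cdot f_R$ for all $f\in\mathcal F$. Here $f_R$ is the restriction of $f$ to $R$. By (3),
$$|a_{i_k}\cdot Y^\sigma_R-f^k_{i_k}|\le\Lambda\gamma h_k<h_k.$$
Thus the $d$ affine functions $y\mapsto a_{i_k}\cdot y-\theta_k$ take every strict sign pattern on $\mathbb R^R$, which forces $d\le|R|$. ∎

The representative state condition of Tsitsiklis and Van Roy is the case $|R|=K$, $\Lambda=\beta'/\beta$ of part (c), in their notation. Part (b) covers classes, such as the nondecreasing vectors of span at most 2, whose members are not determined by any proper subset of the states.

## 5. Value Iteration with Nearly Minimal Storage

### 5.1. Algorithmic Model

Fix $\gamma\in(\beta,1)$ and $\delta\in(0,1]$. Let $\eta=(\gamma-\beta)\delta$, and let
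$$\Theta=\{j\eta: j\in\mathbb Z,\ |j|\le\lceil2/\eta\rceil\}.$$
A target $Y$ is fitted in four steps.

1. Store the offset $Y_1$ and subtract it from every component of $Y$.

2. For $f\in\mathcal F$, put $h_f=\max\{\delta,\|Y-f\|/\gamma\}$. Form the envelopes
$$\underline Y_i=\sup_{f\in\mathcal F}(f_i-h_f),\qquad \overline Y_i=\inf_{f\in\mathcal F}(f_i+h_f).$$
They satisfy $\underline Y_i\le Y_i\le\overline Y_i$.

3. Label $(i,\theta)\in S\times\Theta$ with $+$ if $\theta<\underline Y_i$, and with $-$ if $\theta>\overline Y_i$. Leave the other pairs unlabeled. Store a short code for a complete labeling that extends this one. The code is given by Lemma 1 in Appendix A, applied to the family of partial labelings that arise from all possible targets.

4. To decode at state $i$, take the largest $\theta$ labeled $+$ in the complete labeling, or $\min\Theta$ if there is none. Then add the offset.

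The parameters are the offset and the code. The code is a list of states and levels, so the method can be viewed as choosing new representative states at every iteration. Assumption 2 holds because the parameters depend only on the target.

### 5.2. Convergence Theorem

**Theorem 1.** *Let Assumption 1 hold, let $\beta<\gamma<1$, and let $0<\delta\le1$. The method of Section 5.1 stores one real offset and at most*
$$m=D_\gamma(\mathcal F,\delta)\left\lceil\log_2\frac{8n}{(\gamma-\beta)\delta}\right\rceil^2$$
*bits. Let $T$ be any $\beta$-contraction, and put $\epsilon=\inf_{f\in\mathcal F}\|V^*-f\|$. From every initial condition, the vectors $V(t)=\tilde V(W(t))$ satisfy*
$$\|V(t)-V^*\|\le\Big(\frac\beta\gamma\Big)^t\|V(0)-V^*\|+\frac{1+\gamma}{\gamma-\beta}\,\epsilon+2\delta. \tag{4}$$

The proof is in Appendix B. With $\beta'=\beta/\gamma$, the coefficient of $\epsilon$ is $(\beta+\beta')/(\beta(1-\beta'))$. This is exactly the coefficient that Tsitsiklis and Van Roy obtained for their linear architectures.

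### 5.3. Converse Theorem

We need two further classes. The class $\mathcal F^\circ=\mathcal F\times\mathbb R$ is obtained by adding one state $o$ whose value is unconstrained. Given an involution $i\mapsto\bar i$ of $S$, we let $\mathcal F_{\rm odd}$ be the set of $f\in\mathcal F$ with $f_{\bar i}=-f_i$ for all $i$.

**Theorem 2.** *Let Assumption 1 hold, let $\delta>0$, and consider a method of size $s$ that satisfies Assumption 2.*

*(a) Suppose that $s<D_\beta(\mathcal F,\delta)$. Then there is an affine $\beta$-contraction with $V^*\in\mathcal F$ for which (1) has a fixed point $W$ with $\|\tilde V(W)-V^*\|\ge\delta$.*

*(b) Suppose that the method operates on $S\cup\{o\}$ and that $s<D_{\beta/(2-\beta)}(\mathcal F,\delta)$. Then there is a Markov chain with $V^*\in\mathcal F^\circ$ for which (1) has a fixed point $W$ with $\operatorname{sp}(\tilde V(W)-V^*)\ge\delta$.*

*(c) Suppose that $s<D_\beta(\mathcal F_{\rm odd},\delta)$ for some involution. Then there is a Markov chain with $V^*\in\mathcal F$ for which (1) has a fixed point $W$ with $\operatorname{sp}(\tilde V(W)-V^*)\ge2\delta$.*

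*In (b) and (c), the chain has discount factor $\beta$ and at most two successors per state. A second action can be added at each state so that $V^*$ is unchanged, $W$ remains a fixed point, and some policy that is greedy for $\tilde V(W)$ has loss at least $\beta\operatorname{sp}(\tilde V(W)-V^*)$.*

The proof is in Appendix C.

### 5.4. The Quality of the Bounds

Consider methods that satisfy Assumption 2 and achieve $\limsup_t\|V(t)-V^*\|<\delta$, from every initial condition, for every $\beta$-contraction with $V^*\in\mathcal F$. Let $s^*(\beta,\delta)$ be the least size of such a method. For every $\gamma\in(\beta,1)$ and $\delta\in(0,1]$, Theorems 1 and 2(a) give
$$D_\beta(\mathcal F,\delta)\ \le\ s^*(\beta,\delta)\ \le\ 2D_\gamma(\mathcal F,\delta/3)\left\lceil\log_2\frac{24n}{(\gamma-\beta)\delta}\right\rceil^2+2. \tag{5}$$
In a typical large problem, $\log n$ is proportional to the number of state variables.

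Theorem 1 extends to $\mathcal F^\circ$ by storing $Y_o$ as one more real parameter. Theorem 2(b) then gives a converse within Markov decision problems. Its discount parameter satisfies $1-\beta/(2-\beta)\le2(1-\beta)$, so it gives up at most a factor of two in the horizon $1/(1-\beta)$.

There are two limitations. First, the fit in Theorem 1 reads all $n$ backed-up values, and we claim no efficient implementation of the encoder or decoder. Second, Theorem 2 does not cover methods that use the model in other ways. Examples are on-policy sampling, residual gradients, linear programming, and features built from the costs of the particular problem.

### 5.5. Related Work

The counter-examples of Baird (1995), Boyan and Moore (1995), and Tsitsiklis and Van Roy (1996, 1997) concern particular architectures and rules. Sufficient conditions for sound behavior include limited extrapolation (Gordon, 1995; Zanette et al., 2019) and approximate closure under backups (Munos and Szepesvári, 2008). Shariff and Szepesvári (2020) combine representative states with linear programming. Van der Laan and Kallus (2026) obtain stability from occupancy weights, which depend on the problem.

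Exponential lower bounds are known for the number of simulator calls in planning with linear features (Weisz, Amortila, and Szepesvári, 2021; Weisz, Szepesvári, and György, 2022). They use specially constructed features and a growing number of actions. Theorem 2 bounds a different resource. It applies to each class separately, needs only one action, and allows exact backups at all states.

The tools have the following sources. Observation (3) is the intersection property of maximum norm balls (Aronszajn and Panitchpakdi, 1956). Lemma 1 and its proof are due to Alon, Hanneke, Holzman, and Moran (2021). The storage bound in Theorem 1 parallels the covering bound of Alon, Ben-David, Cesa-Bianchi, and Haussler (1997), which corresponds to $\gamma=0$. For *linear* maps of bounded norm that fix a subspace, exponential lower bounds on the rank are known in Banach space theory (Figiel, Johnson, and Schechtman, 1988). To our knowledge, the dimension defined by (2), the characterization (5), and the lower bounds for arbitrary architectures are new.

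## 6. Example: Affine Functions of Binary Variables

Let $S=\{-1,1\}^K$, so that $n=2^K$, and let
$$\mathcal F=\{x\mapsto a+w\cdot x:\ a\in\mathbb R,\ \|w\|_1\le1\}.$$
Write $H$ for the binary entropy function, measured in bits.

**Theorem 3.** *(a) If $\beta<1/2$, a method with $K+1$ real parameters converges to $V^*$ for every $\beta$-contraction with $V^*\in\mathcal F$.*

*(b) If $\beta>1/2$, consider any method that satisfies Assumption 2 and has size less than*
$$\tfrac12\,n^{1-H(\beta)}.$$
*On some Markov chain with $V^*\in\mathcal F$, it has a fixed point $W$ with $\|\tilde V(W)-V^*\|\ge1$.*

**Proof.** (a) Fit $Y$ by an affine function $g$ that is nearest in the maximum norm. Then $\|g-V^*\|\le2\|Y-V^*\|$, so each iteration multiplies the error by at most $2\beta$.

(b) Greedily choose points $x^1,\ldots,x^d$ whose pairwise Hamming distances lie in $[(1-\beta)K,\beta K]$. Each choice excludes at most $2\cdot2^{H(\beta)K}$ points, so we obtain $d\ge\frac12n^{1-H(\beta)}$.

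Given $\sigma$, take $f^k(x)=\sigma_k\,x^k\cdot x/K$, with $\theta_k=0$ and $h_k=1$. The norm $\|f^k-f^l\|$ equals $2/K$ times the Hamming distance between $\sigma_kx^k$ and $\sigma_lx^l$, so it is at most $2\beta$. The witnesses are odd under $x\mapsto-x$. Theorem 2(c) therefore applies with $\delta=1$. ∎

The exponent $1-H(\beta)$ tends to one as $\beta\to1$. Part (b) passes to every class that contains $\mathcal F$. This includes multivariate polynomials of any positive degree and ReLU networks with as few as two hidden units.

The failing chain is not much more complicated than the architecture it defeats. Against size $s$, only $s+1$ of the points $x^k$ are needed. The target (3) is then a maximum of $s+1$ affine functions. The costs and transition probabilities constructed in Lemma 2 are affine in $x$ and in that target.

## 7. Example: Trigonometric Polynomials

With a single state variable, the cost of discounting is moderate and can be determined up to constants. Let $S$ consist of $n$ equally spaced points on the circle $\mathbb R/2\pi\mathbb Z$, with $n$ even, and put $\bar x=x+\pi$. Let $\mathcal F$ consist of the trigonometric polynomials of degree at most $K\ge1$ whose span on $S$ is at most 2.

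**Theorem 4.** *Let $3/4\le\beta<1$, $0<\delta\le1$, and $n\ge2\pi K/\sqrt{1-\beta}$. Then*
$$\left\lfloor\frac{K}{4\sqrt{1-\beta}}\right\rfloor\le D_\beta(\mathcal F_{\rm odd},\delta)\le D_\beta(\mathcal F,\delta)\le\frac{8K}{\sqrt{1-\beta}}.$$

**Proof.** Put $\kappa=\sqrt{1-\beta}/K$. The spacing of $S$ is at most $\kappa$.

For the upper bound, choose $R\subset S$ with gaps at most $2\kappa$ and $|R|\le2\pi/\kappa+1\le8/\kappa$. Let $f$ have degree at most $K$, and let $M$ be the maximum of $|f|$ on the circle. The derivative of $f$ vanishes at a maximizer, and Bernstein's inequality gives $|f''|\le K^2M$. At the nearest point of $R$, therefore,
$$|f|\ge(1-K^2\kappa^2/2)M=(1+\beta)M/2.$$
Proposition 1(c) applies with $\Lambda=2/(1+\beta)$.

For the lower bound, put $J=\lceil K/2\rceil$ and
$$\phi(x)=\frac1J\sum_{j=1}^J\cos((2j-1)x)=\frac{\sin 2Jx}{2J\sin x}.$$
Then $\phi(0)=1$, $|\phi|\le1$, and $\phi(x+\pi)=-\phi(x)$.

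Let $0<x\le\pi/2$. If $Jx\le\pi/2$, the inequality $|\sin Jx|\le J\sin x$ gives
$$|\phi(x)|\le\cos Jx\le1-(Jx)^2/3.$$
Otherwise, $|\phi(x)|\le\pi/(4Jx)\le1/2$. It follows that $|\phi(x)|\le2\beta-1$ whenever $x$ is at distance at least $5\kappa$ from $\pi\mathbb Z$.

Choose a multiple $b\in[10\kappa,11\kappa]$ of the spacing of $S$, and let $x_k=kb$ for $1\le k\le\lfloor\pi/b\rfloor$. These points are at least $10\kappa$ apart modulo $\pi$, and there are at least $\lfloor1/(4\kappa)\rfloor$ of them. Take $f^k=\sigma_k\phi(\cdot-x_k)$, $\theta_k=0$, and $h_k=1$. For $k\ne l$, every point is at distance at least $5\kappa$, modulo $\pi$, from one of $x_k$ and $x_l$. Hence $\|f^k-f^l\|\le1+(2\beta-1)=2\beta$. ∎

No logarithmic factor is needed in this example. The linear fit $Y\mapsto(a_i\cdot Y_R)_{i\in S}$ from Proposition 1(c) has $|R|$ parameters and reproduces $\mathcal F$. When $V^*\in\mathcal F$, each iteration multiplies the error by at most $2\beta/(1+\beta)$. Together with Theorem 2(c), this shows that the size required for Markov decision problems has order $K/\sqrt{1-\beta}$.

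## 8. Memory and Lookahead: A Counter-Example

An algorithm outside the model of Section 3 might recognize a spurious fixed point and escape from it. It might also apply several backups before refitting. We now show that, for one class of small networks, the threshold $1/2$ survives both changes.

Fix positive integers $K$ and $L$. Let $X=\mathbb F_2^{3K}\times\mathbb F_2^{5K+2}$ and $S=\{0,\ldots,L-1\}\times X$. A *graph* is a set $\{(u,A(u))\}\subset X$, where $A:\mathbb F_2^{3K}\to\mathbb F_2^{5K+2}$ is affine. Let $\mathcal N$ consist of the functions
$$V(l,x)=\beta^l\big(1_\Gamma(x)-1_{\Gamma'}(x)\big),\qquad\Gamma,\Gamma'\text{ graphs}.$$
Each member of $\mathcal N$ is specified by $O(K^2)$ bits. It is also computed from the features $(\beta^l,x)$ by a ReLU network with two hidden layers and $O(K^2)$ units. Indeed, each of the $5K+2$ parity checks that define $\Gamma$ takes $O(K)$ units, and $\beta^l1_\Gamma$ is the positive part of $\beta^l$ minus the number of failed checks.

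An *$m$-bit algorithm with lookahead $L$* has an arbitrary set $\mathcal G\subset\mathbb R^S$ of at most $2^m$ vectors, fixed in advance. In each call, it selects $g\in\mathcal G$ and a depth $\ell\in\{1,\ldots,L\}$. It receives an entire vector within $2^{-K}\|g\|$ of $T^\ell(g)$, and this is its only access to the problem. It may randomize, use unlimited memory and computation, and output any vector in $\mathbb R^S$.

**Theorem 5.** *(a) If $\beta^L<1/2$, there is an $O(K^2)$-bit algorithm with lookahead $L$ whose error after $q$ calls is at most*
$$2(2\beta^L)^q+\frac{2^{1-K}}{1-2\beta^L}$$
*for every $\beta$-contraction with $V^*\in\mathcal N$.*

*(b) If $\beta^L\ge1/2$, consider any $m$-bit algorithm with lookahead $L$ that makes at most $q$ calls. There are a Markov chain with $V^*\in\mathcal N$ and admissible answers for which its output $\hat V$ satisfies*
$$\Pr\big(\|\hat V-V^*\|<1/2\big)\le\frac{1+q(m+3L+2)}{2^K}.$$

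The proof is in Appendix D. The transition occurs exactly at the half-life $L=\log2/\log(1/\beta)$. Up to that depth, a constant probability of success requires $q(m+L)=\Omega(2^K)$.

Winnicki et al. (2021) give feature-dependent lookahead conditions for least-squares methods. Sun et al. (2019) prove an exponential lower bound for model-free learning, and note that a more expressive function class can circumvent it. Theorem 5 uses a different access model and holds for every set $\mathcal G$. Its proof uses the statistical query technique (Kearns, 1998; Feldman et al., 2017), and it relies on the answers being inexact.

## 9. Conclusion

The size needed to represent a cost-to-go function and the size needed to compute it by value iteration are different quantities. For the methods of Section 3, and with the slack described in Section 5.4, they are given by one dimension evaluated at discount factors $0$ and $\beta$. The ratio has order $(1-\beta)^{-1/2}$ for trigonometric polynomials. It is exponential for affine functions of many binary variables once $\beta>1/2$. For multivariate polynomials and ReLU networks, then, no training rule in our model makes a polynomial-size architecture sound on all realizable problems at a fixed discount factor above $1/2$.

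Two questions remain. One is to identify the classes for which Theorem 1 has an efficient implementation. The other is to find a dimension that characterizes algorithms with unlimited memory, for which we have treated only one class.

## Appendix A. Two Lemmas

A *partial labeling* of a finite set assigns $+$ or $-$ to some of its points. A family of partial labelings *shatters* a subset if every complete labeling of that subset is the restriction of a member of the family.

**Lemma 1** (Alon, Hanneke, Holzman, and Moran, 2021). *Let $\mathcal H$ be a nonempty family of partial labelings of $N$ points that shatters no set of more than $D$ points. There is a decoder from strings of $D\lceil\log_2(N+1)\rceil^2$ bits to complete labelings such that every member of $\mathcal H$ is extended by a decoded labeling.*

**Proof.** For a family $\mathcal A$, let $\nu(\mathcal A)$ count the shattered subsets. The empty set is counted when $\mathcal A$ is nonempty. We have $\nu(\mathcal H)\le(N+1)^D$.

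Let $\mathcal A_{x,+}$ and $\mathcal A_{x,-}$ consist of the members that give $x$ the indicated label. A set shattered by either subfamily omits $x$ and is shattered by $\mathcal A$. If both subfamilies shatter it, then $\mathcal A$ also shatters its union with $\{x\}$. Therefore
$$\nu(\mathcal A_{x,+})+\nu(\mathcal A_{x,-})\le\nu(\mathcal A).$$

To encode $\chi\in\mathcal H$, begin with $\mathcal A=\mathcal H$ and visit the points in a fixed order. At $x$, predict the label whose subfamily has the larger value of $\nu$, choosing $+$ in a tie. If $\chi(x)$ is defined and differs from the prediction, record $x$ and replace $\mathcal A$ by $\mathcal A_{x,\chi(x)}$. Otherwise, leave $\mathcal A$ unchanged.

Each record at least halves $\nu(\mathcal A)$, and $\mathcal A$ always contains $\chi$. Thus there are at most $D\log_2(N+1)$ records. Each takes $\lceil\log_2(N+1)\rceil$ bits, with one symbol reserved for padding. The decoder replays the procedure and reverses the prediction exactly at the recorded points. ∎

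**Lemma 2.** *Let $f,g,Y$ be vectors with $\operatorname{sp}(Y-f)\le\beta\operatorname{sp}(g-f)$. There is a Markov chain with discount factor $\beta$ and at most two successors per state such that $T(g)=Y$ and $V^*=f+a\mathbf 1$ for some $a\in\mathbb R$. A second action can be added at each state, preserving both equalities, so that some policy that is greedy for $g$ has loss at least $\beta\operatorname{sp}(g-f)$.*

**Proof.** Define $a$ by
$$(1-\beta)a=\max_i(Y_i-f_i)-\beta\max_i(g_i-f_i).$$
Put $v=f+a\mathbf 1$ and $e=g-v$. Let $e$ attain its maximum $e_+$ at state $j^+$ and its minimum $e_-$ at state $j^-$. The choice of $a$ gives $\max_i(Y_i-v_i)=\beta e_+$. The hypothesis then gives
$$\beta e_-\le Y_i-v_i\le\beta e_+,\qquad\forall i.$$
Hence there is a distribution $p_i$ on $\{j^-,j^+\}$ with $\beta\,p_i\cdot e=Y_i-v_i$. Give state $i$ the transition law $p_i$ and the cost $v_i-\beta\,p_i\cdot v$. Then $T(v)=v$ and $T(g)=Y$.

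The second action at $i$ moves to $j^-$ and costs $Y_i-\beta g_{j^-}$. Its backed-up value under $g$ is $Y_i$. Its backed-up value under $v$ is $Y_i-\beta e_-\ge v_i$. Both equalities are therefore preserved, and the policy $\pi$ that always takes this action is greedy for $g$.

The difference $V^\pi-v$ is the expected discounted sum, along the trajectory, of the nonnegative gaps $Y_i-\beta e_--v_i$. The largest gap is $\beta(e_+-e_-)=\beta\operatorname{sp}(g-f)$. Starting from a state that attains it proves the bound on the loss. ∎

## Appendix B. Proof of Theorem 1

Since $\mathcal F$ is closed under adding constants, we may assume that $Y_1=0$ when analyzing the fit.

*Storage.* Suppose that the partial labelings of Step 3 shatter the pairs $(i_1,\theta_1),\ldots,(i_d,\theta_d)$. Given $\sigma$, choose a target $Y$ that produces these labels. By the definition of the envelopes, there are $f^k\in\mathcal F$ with
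$$\sigma_k(f^k_{i_k}-\theta_k)>h_{f^k}\ge\delta.$$
Moreover,
$$\|f^k-f^l\|\le\|f^k-Y\|+\|Y-f^l\|\le\gamma(h_{f^k}+h_{f^l}).$$
Thus (2) holds, and $d\le D_\gamma(\mathcal F,\delta)$. The number of pairs is $N\le n(4/\eta+3)$, so $N+1\le8n/\eta$. Lemma 1 gives the stated number of bits.

*Accuracy of the fit.* Every $f\in\mathcal F$ satisfies
$$|f_i|\le|f_1|+2\le\|Y-f\|+2\le h_f+2.$$
Therefore $\underline Y_i\le2$ and $\overline Y_i\ge-2$. Let $g$ be the decoded vector.

If $(i,g_i)$ is labeled $+$ in the complete labeling, then Step 3 did not label it $-$, so $g_i\le\overline Y_i$. Otherwise, $g_i=\min\Theta\le-2\le\overline Y_i$.

If $g_i<\max\Theta$, then $(i,g_i+\eta)$ is labeled $-$ in the complete labeling. Step 3 did not label it $+$, so $g_i+\eta\ge\underline Y_i$. Otherwise, $g_i\ge2\ge\underline Y_i$.

In all cases, $\underline Y_i-\eta\le g_i\le\overline Y_i$. Consequently,
$$\|g-f\|\le\max\{\delta,\|Y-f\|/\gamma\}+\eta,\qquad\forall f\in\mathcal F. \tag{6}$$

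*Iteration.* Fix $\epsilon'>\epsilon$ and $f\in\mathcal F$ with $\|f-V^*\|\le\epsilon'$. Put $e_t=\|V(t)-f\|$. Then
$$\|T(V(t))-f\|\le\beta e_t+(1+\beta)\epsilon',$$
and (6) yields
$$e_{t+1}\le\max\Big\{\delta,\ \frac{\beta e_t+(1+\beta)\epsilon'}{\gamma}\Big\}+\eta.$$
The right-hand side is nondecreasing in $e_t$ and has Lipschitz constant $\beta/\gamma$. Since $\eta\le(1-\beta/\gamma)\delta$, its value at
$$E=2\delta+\frac{1+\beta}{\gamma-\beta}\,\epsilon'$$
is at most $E$. Hence $(e_{t+1}-E)_+\le(\beta/\gamma)(e_t-E)_+$.

Finally, $(e_0-E)_+\le\|V(0)-V^*\|$ because $E\ge\epsilon'$, and $\|V(t)-V^*\|\le e_t+\epsilon'$. Letting $\epsilon'\downarrow\epsilon$ proves (4). ∎

Storing $Y_o$ exactly preserves (6) for $\mathcal F^\circ$. This gives the extension mentioned in Section 5.4.

## Appendix C. Proof of Theorem 2

The three parts begin in the same way. Take $d>s$ shattered states, with $\gamma=\beta$ in (a) and (c), and $\gamma=\beta/(2-\beta)$ in (b). We specify $d$ tests below. Since $d>s$, some pattern $\sigma$ of outcomes never occurs on the range of $\tilde V$, where $\sigma_k=1$ means that test $k$ holds.

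Take the witnesses for $\sigma$, and let $Y=Y^\sigma$ as in (3). In part (b), also put $Y_o=0$. Let $W$ be a rest point for $Y$, and let $g=\tilde V(W)$. Then $g$ disagrees with $\sigma$ on some test $k$. Write $i=i_k$ and $h=h_k$. For any operator with $T(g)=Y$, the vector $W$ is a fixed point of (1).

(a) Use the tests $V_{i_k}>\theta_k$, and put $f=f^k$. We have $\sigma_k(g_i-\theta_k)\le0$, so $|g_i-f_i|\ge h\ge\delta$. Define
$$T(V)=f+\frac{V_i-f_i}{g_i-f_i}\,(Y-f).$$
Since $\|Y-f\|\le\beta h$, this is a $\beta$-contraction. It satisfies $T(f)=f$ and $T(g)=Y$.

(b) Use the tests $V_{i_k}-V_o>\theta_k$. Extend $f^k$ to $f\in\mathcal F^\circ$ by putting $f_o=-\sigma_k\gamma h$. Then $\operatorname{sp}(Y-f)\le2\gamma h$, whereas
$$\operatorname{sp}(g-f)\ge\sigma_k(f_i-\theta_k)-\sigma_k(g_i-g_o-\theta_k)-\sigma_kf_o\ge(1+\gamma)h\ge\delta.$$
Since $2\gamma=\beta(1+\gamma)$, Lemma 2 applies.

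(c) Use the tests $V_{i_k}-V_{\bar i_k}>2\theta_k$, and put $f=f^k$. Then $\operatorname{sp}(Y-f)\le2\beta h$. Because $f$ is odd,
$$\operatorname{sp}(g-f)\ge\sigma_k(f_i-f_{\bar i}-2\theta_k)-\sigma_k(g_i-g_{\bar i}-2\theta_k)\ge2h\ge2\delta.$$
Lemma 2 applies again.

In (b) and (c), the vector $V^*=f+a\mathbf 1$ belongs to the required class, and $\operatorname{sp}(g-V^*)=\operatorname{sp}(g-f)$. The assertion about greedy policies is the second part of Lemma 2. ∎

## Appendix D. Proof of Theorem 5

(a) Take $\mathcal G=\mathcal N$. Call with depth $L$, and replace the current vector by a member of $\mathcal N$ nearest to the answer. All members have norm at most one, so the errors satisfy $e_0\le2$ and $e_{t+1}\le2(\beta^Le_t+2^{-K})$. The bound follows.

(b) Put $M=2^K$ and $r=m+3L+2$.

*Choice of graphs.* Say that $g$ *exposes* a graph $\Gamma$ if, for some $l$, the averages of $g(l,\cdot)$ over $\Gamma$ and over $X$ differ by more than $2^{-K}\|g\|$. We claim that there are $2M$ pairwise disjoint graphs such that each $g\in\mathcal G$ exposes at most $r$ of them.

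Draw $2M$ affine maps independently and uniformly. Two of them agree at some point with probability at most $2^{3K}2^{-(5K+2)}$. There are fewer than $2M^2$ pairs, so the graphs are pairwise disjoint with probability at least $1/2$.

The values of a random affine map at distinct points are uniform and pairwise independent. Thus the average of $g(l,\cdot)$ over a random graph has mean equal to the average over $X$, and variance at most $2^{-3K}\|g\|^2$. By Chebyshev's inequality and a union bound over $l$, a fixed $g$ exposes each graph with probability at most $L/M$.

If $Z$ is the number of graphs exposed by $g$, independence gives
$$E[2^Z]\le(1+L/M)^{2M}\le e^{2L}\le2^{3L}.$$
Hence $\Pr(Z\ge r)\le2^{-m-2}$. A union bound over $\mathcal G$ costs at most $1/4$, which proves the claim.

*The chains.* Name the graphs $\Gamma_k^+$ and $\Gamma_k^-$, for $k=1,\ldots,M$. Put
$$f^k=1_{\Gamma_k^+}-1_{\Gamma_k^-},\qquad Y=\frac12\sum_{k=1}^Mf^k,\qquad z^k=\frac{f^k-Y}{\beta^L}.$$
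Disjointness gives $\|f^k-Y\|\le1/2$. Since $\beta^L\ge1/2$, we have $\|z^k\|\le1$.

Chain $k$ moves from $(l,x)$ to $(l-1,x)$ at no cost when $l\ge1$. From $(0,x)$, it incurs the cost $Y(x)$ and jumps to $(L-1,x')$. The point $x'$ is uniform on $\Gamma_k^+$ with probability $(1+z^k(x))/2$, and uniform on $\Gamma_k^-$ otherwise. Thus $E[f^k(x')]=z^k(x)$. Since $Y+\beta^Lz^k=f^k$, the cost-to-go function of chain $k$ is $\beta^lf^k(x)$. These $M$ functions belong to $\mathcal N$ and are at mutual distance one.

Let chain $0$ have the same costs and deterministic moves, with $x'$ uniform on $X$. For each of the chains $0,\ldots,M$ and each $\ell\le L$,
$$T^\ell(g)(l,x)=\begin{cases}\beta^\ell g(l-\ell,x),&\ell\le l,\\[2pt] \beta^lY(x)+\beta^\ell E\big[g(L-\ell+l,x')\big],&\ell>l,\end{cases}$$
because at most one jump occurs in $L$ steps. If $g$ exposes neither $\Gamma_k^+$ nor $\Gamma_k^-$, the exact answer for chain $0$ is therefore admissible for chain $k$. Let chain $k$ give that answer in this case, and its own exact answer otherwise.

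*Counting.* Fix the random choices of the algorithm, and run it with the exact answers for chain $0$. Its calls expose graphs belonging to at most $qr$ indices $k$. For every other index, the run on chain $k$ is identical and has the same output. That output is at distance less than $1/2$ from at most one of the $M$ cost-to-go functions.

The algorithm thus succeeds on at most $qr+1$ of the $M$ chains. Averaging over its random choices gives a chain on which the probability of success is at most $(qr+1)/M$. ∎
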